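\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\numberwithin{equation}{section}
\newcommand{\wm}{\trianglerighteq}

\begin{document}
\title{A weighted majorization criterion for ordering the largest claims from two heterogeneous portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two portfolios of $n$ independent risks whose claims follow an exponentiated location-scale model with a common shape parameter. Suppose that the location is also common, that larger scales go with larger claim probabilities in the first portfolio, and that these probabilities weakly submajorize those of the second. We prove that the largest claims are stochastically ordered for all claim distributions with decreasing density if and only if $n+1$ explicit inequalities hold. These express a majorization of the reciprocal scales, with the claim probabilities as weights. The hypotheses are strictly weaker than the chain majorization of Das and Kayal and the row weak majorization of Balakrishnan, Zhang and Zhao, and they order the expectation of every symmetric increasing submodular function of the claims. Versions for powers of the scales and for unequal locations are given. Under stronger conditions on the parameters, and for completely monotone survival functions, the whole vectors of ordered claims are stochastically ordered.
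\end{abstract}

\noindent{\bf Keywords:} Largest claim amounts, weighted majorization, usual stochastic order, submodular functions, exponentiated location-scale model.

\noindent{\bf Mathematics Subject Classification:} 60E15; 62G30; 91G05.

\section{Introduction}

The policies of an insurance portfolio differ both in how often they produce a claim and in how large the claim tends to be. A flexible description of the second difference is the exponentiated location-scale model, in which a claim has distribution function $F^{\alpha}(\frac{x-\lambda}{\theta})$. Here $F$ is a baseline distribution function, and $\alpha>0$, $\lambda\ge0$ and $\theta>0$ are the shape, the location and the scale.

Consider two portfolios $\bm U=(U_1,\dots,U_n)$ and $\bm V=(V_1,\dots,V_n)$ of independent risks $U_i=J_iX_i$ and $V_i=J_i^*Y_i$. The claim sizes are $X_i\sim F^{\alpha}(\frac{x-\lambda_i}{\theta_i})$ and $Y_i\sim F^{\alpha}(\frac{x-\mu_i}{\delta_i})$. The Bernoulli variables $J_i$ and $J_i^*$, with means $p_i$ and $q_i$, record whether a claim occurs. The problem is to decide from the parameters whether the largest claim $U_{n:n}=\max_iU_i$ is stochastically larger than $V_{n:n}=\max_iV_i$.

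\citet{BPB17} approached this problem in the scale model through chain majorization of the matrix with rows $\psi(\bm p)$ and $1/\bm\theta$, where $\psi$ is a transformation of the probabilities. \citet[Theorems 3.1--3.3]{DK21} treated the exponentiated location-scale model, with a baseline of decreasing hazard rate and $\alpha\le1$. Part (ii) of their theorems assumes a common location, a decreasing convex $\psi$ and similarly ordered rows, and states that chain majorization implies $U_{n:n}\ge_{st}V_{n:n}$. Part (i) is an analogous statement for the locations. The most general result of this type that we know for independent risks is due to \citet{BZZ18}, and is restated as Theorem 3.4 of \citet{Das26}, who studies a random number of claims. It requires similarly ordered rows, weak supermajorization of each row, a strictly decreasing convex $\psi$, and a survival function that is decreasing and convex in its parameter. Location-scale claims were studied by \citet{BAB20}, and dependent claims by \citet{ZCZ19}, \citet{NTD18} and \citet{TN21}. The theorems just described give sufficient conditions. As far as we know, the exact condition on the scales has not been determined.

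We determine it under two assumptions which follow from the hypotheses of part (ii): the vectors $\bm p$ and $\bm\theta$ are similarly ordered, and $\bm p$ weakly submajorizes $\bm q$. For a common location, Theorem \ref{th:main} shows that $U_{n:n}\ge_{st}V_{n:n}$ holds for every $F^\alpha$ with decreasing density if and only if
\begin{equation}\label{eq:intro}
\sum_{i=1}^np_i\Big(c-\frac1{\theta_i}\Big)_+\ \ge\ \sum_{i=1}^nq_i\Big(c-\frac1{\delta_i}\Big)_+\qquad\text{for all }c>0 .
\end{equation}
This reduces to $n+1$ inequalities and involves no function $\psi$. It can hold when $1/\bm\theta$ does not weakly supermajorize $1/\bm\delta$. It also gives a stronger conclusion, which covers, for example, every increasing concave function of the sum of the $k$ largest claims. Replacing $1/\theta_i$ by $\theta_i^{-\alpha}$ extends the sufficiency to all $\alpha>1$ when $F$ has a decreasing density.

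Three further theorems complement this one. Theorem \ref{th:loc} gives exact criteria for unequal locations, ordered like $\bm p$ and $\bm\theta$. It also repairs part (i) of the theorems of Das and Kayal, which is false as stated. Theorem \ref{th:matrix} gives a sufficient matrix condition that needs no similar ordering, and shows that part (ii) cannot extend beyond decreasing densities. Theorem \ref{th:joint} compares all the ordered claims jointly, for completely monotone survival functions and under stronger conditions on the parameters.

Section 2 contains the definitions and lemmas. Section 3 deals with weighted and matrix majorization, and Section 4 with vector majorization. Two baseline families are worked out in Section 5, and Section 6 records what remains open.

The words `increasing' and `decreasing' are meant weakly, and $x_+=\max\{x,0\}$. Functions, products and quotients of vectors are taken coordinate by coordinate. A \emph{baseline} is an absolutely continuous distribution function $F$ with $F(0)=0$. Monotonicity of its density $f$ or of its hazard rate refers to $(0,\infty)$. All functions are Borel measurable.

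\section{Preliminaries}

We begin with the stochastic orders; see \citet{SS07} for background. A function $\Phi$ on $[0,\infty)^n$ is submodular if
$\Phi(\bm z\vee\bm z')+\Phi(\bm z\wedge\bm z')\le\Phi(\bm z)+\Phi(\bm z')$ for all $\bm z,\bm z'$.

\begin{definition}
For nonnegative random vectors $\bm U$ and $\bm V$ of the same dimension, we write
\begin{enumerate}
\item[(a)] $\bm U\ge_{st}\bm V$ if $E\Phi(\bm U)\ge E\Phi(\bm V)$ for every bounded increasing $\Phi$;
\item[(b)] $\bm U\ge_{sub}\bm V$ if $E\Phi(\bm U)\ge E\Phi(\bm V)$ for every symmetric increasing submodular $\Phi$, the value $+\infty$ being allowed.
\end{enumerate}
\end{definition}

The function $u(\max_iz_i)$ is submodular for every increasing $u$. Hence $\bm U\ge_{sub}\bm V$ implies $U_{n:n}\ge_{st}V_{n:n}$. The sum of the $k$ largest $z_i$ equals $\int_0^\infty\min\{k,\#\{i:z_i>t\}\}\,dt$, so it is increasing and submodular, as is any increasing concave function of it. Thus $\ge_{sub}$ also orders the sums of the $k$ largest claims in the increasing concave order.

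Let $x_{1:n}\le\dots\le x_{n:n}$ be the ordered coordinates of a vector $\bm x$.

\begin{definition}
For $\bm x,\bm y\in\mathbb R^n$, we say that $\bm x$
\begin{enumerate}
\item[(a)] weakly supermajorizes $\bm y$, written $\bm x\succeq^w\bm y$, if $\sum_{i\le k}x_{i:n}\le\sum_{i\le k}y_{i:n}$ for all $k$;
\item[(b)] weakly submajorizes $\bm y$, written $\bm x\succeq_w\bm y$, if $\sum_{i\ge k}x_{i:n}\ge\sum_{i\ge k}y_{i:n}$ for all $k$;
\item[(c)] majorizes $\bm y$, written $\bm x\succeq^m\bm y$, if both (a) and (b) hold.
\end{enumerate}
\end{definition}

By \citet[Theorem 5.A.2]{MOA11}, a convex function $h$ satisfies
\begin{equation}\label{eq:moa}
h(\bm x)\succeq_wh(\bm y)\quad\text{if}\quad
\begin{cases}\bm x\succeq^w\bm y\text{ and $h$ is decreasing, or}\\ \bm x\succeq_w\bm y\text{ and $h$ is increasing.}\end{cases}
\end{equation}

We keep the notation of \citet{DK21}. The sets $\mathcal D_+$ and $\mathcal E_+$ consist of the positive vectors with decreasing and with increasing coordinates, and $\bm1_n=(1,\dots,1)$. The matrix with rows $\bm r_1,\dots,\bm r_m\in\mathbb R^n$ is $(\bm r_1,\dots,\bm r_m;n)$. The set $M_n$ consists of the positive matrices $(\bm x,\bm y;n)$ with $(x_i-x_j)(y_i-y_j)\ge0$ for all $i,j$. A $T$-transform is a matrix $T_w=wI_n+(1-w)\pi$, where $0\le w\le1$ and $\pi$ is the matrix of a transposition. A matrix $C$ chain majorizes $D$, written $C\gg D$, if $D=CT_{w_1}\cdots T_{w_k}$. In that case each row of $C$ majorizes the corresponding row of $D$.

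The next relation is a weak form of classical weighted majorization; see \citet[Section 14.A]{MOA11}.

\begin{definition}
For $\bm p,\bm q\in(0,\infty)^n$ and $\bm x,\bm y\in[0,\infty)^n$, we write $(\bm p,\bm x;n)\wm(\bm q,\bm y;n)$ if
\begin{equation}\label{eq:wm}
\sum_{i=1}^np_i(c-x_i)_+\ge\sum_{i=1}^nq_i(c-y_i)_+\qquad\text{for all }c\ge0 .
\end{equation}
\end{definition}

The first lemma is standard, and we include the proof for completeness.

\begin{lemma}\label{lem:wm}
The following are equivalent:
\begin{itemize}
\item[(i)] $(\bm p,\bm x;n)\wm(\bm q,\bm y;n)$;
\item[(ii)] $\sum_ip_i\ge\sum_iq_i$, and the inequality in \eqref{eq:wm} holds at $c=x_1,\dots,x_n$;
\item[(iii)] $\sum_ip_ih(x_i)\ge\sum_iq_ih(y_i)$ for every nonnegative decreasing convex $h$ on an interval containing all the $x_i$ and $y_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D(c)$ be the left side of \eqref{eq:wm} minus the right side. Then $D(0)=0$, the function $D$ is concave on each of the intervals into which the $x_i$ cut $[0,\infty)$, and its slope for large $c$ is $\sum_ip_i-\sum_iq_i$. This gives (i)$\Leftrightarrow$(ii). Clearly (iii) implies (i). Conversely, linear interpolation shows that, at the points $x_i$ and $y_i$, a function $h$ as in (iii) agrees with a finite sum $a_0+\sum_la_l(c_l-x)_+$ with nonnegative coefficients. So (i) and (ii) imply (iii).
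\end{proof}

The next lemma is the key step. It turns an inequality between total sums into inequalities between all partial sums.

\begin{lemma}\label{lem:key}
Let $\bm p\in\mathcal D_+$, $x_1\le\dots\le x_n$, $\bm p\succeq_w\bm q$ and $(\bm p,\bm x;n)\wm(\bm q,\bm y;n)$. Then, for every $h$ as in Lemma \ref{lem:wm}(iii) and every set $K\subseteq\{1,\dots,n\}$ with $k\ge1$ elements,
\[
\sum_{j\in K}q_jh(y_j)\le\sum_{i=1}^kp_ih(x_i).
\]
\end{lemma}

\begin{proof}
Put $\sigma=h(x_k)\ge0$ and $g=(h-\sigma)_+$. The function $g$ is nonnegative, decreasing and convex, and $h\le\sigma+g$. By $\bm p\succeq_w\bm q$ and Lemma \ref{lem:wm},
\[
\sum_{j\in K}q_jh(y_j)\le\sigma\sum_{j\in K}q_j+\sum_{j=1}^nq_jg(y_j)\le\sigma\sum_{i=1}^kp_i+\sum_{i=1}^np_ig(x_i).
\]
Finally, $g(x_i)=h(x_i)-\sigma$ for $i\le k$, and $g(x_i)=0$ for $i>k$.
\end{proof}

The following lemma is a version, for increasing functions and arbitrary laws, of the comparison of heterogeneous lotteries by \citet{MS15}. The Bernoulli case goes back to \citet{Hoe56} and \citet{KN63}. We give a direct proof.

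\begin{lemma}\label{lem:sub}
Let each of $\bm U$ and $\bm V$ have $n$ independent nonnegative coordinates, with $U_1\ge_{st}\dots\ge_{st}U_n$. Suppose that
\begin{equation}\label{eq:partial}
\sum_{j\in K}P(V_j>t)\le\sum_{i=1}^{|K|}P(U_i>t)
\end{equation}
for all $t\ge0$ and all $K\subseteq\{1,\dots,n\}$. Then $\bm U\ge_{sub}\bm V$.
\end{lemma}

\begin{proof}
Let $\Phi$ be symmetric, increasing and submodular. The bounded functions $\Phi(\bm z\wedge N\bm1_n)$ have the same properties and increase to $\Phi$ as $N\to\infty$. We may therefore take $\Phi$ bounded. Then
\[
L(\nu_1,\dots,\nu_n)=\int\Phi\,d(\nu_1\otimes\dots\otimes\nu_n)
\]
is a symmetric multilinear form on finite signed measures. Call a signed measure an \emph{increment} if it is a nonnegative multiple of $\rho-\nu$, where $\rho\ge_{st}\nu$ are probability laws. Couple each such pair through its quantile functions. Monotonicity of $\Phi$ shows that $L\ge0$ when one argument is an increment and the others are probability laws. Submodularity shows that $L\le0$ when two arguments are increments and the others are probability laws.

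Let $\rho_i$ and $\nu_i$ be the laws of $U_i$ and $V_i$. For $i<j$, replace $\nu_i$ and $\nu_j$ by the laws $\nu^+$ and $\nu^-$ whose survival functions are the pointwise maximum and minimum of theirs. Since $\nu^++\nu^-=\nu_i+\nu_j$, the value of $L(\nu_1,\dots,\nu_n)$ changes by
\[
-L\big(\nu^+-\nu_i,\ \nu^+-\nu_j,\ (\nu_l)_{l\ne i,j}\big)\ge0 .
\]
For each $t$ the numbers $\nu_l((t,\infty))$ are only permuted, so \eqref{eq:partial} is preserved. After doing this for the pairs $(1,2),\dots,(1,n),(2,3),\dots,(n-1,n)$ in turn, we may assume that $\nu_1\ge_{st}\dots\ge_{st}\nu_n$.

For $0\le\tau\le1$, put $\omega_i=(1-\tau)\nu_i+\tau\rho_i$. Each $\omega_k-\omega_{k+1}$ is an increment. By \eqref{eq:partial}, so is each $\Delta_k=\sum_{i\le k}(\rho_i-\nu_i)$. With $\Delta_0=0$, summation by parts gives
\begin{align*}
\frac{d}{d\tau}L(\omega_1,\dots,\omega_n)&=\sum_{k=1}^nL\big(\Delta_k-\Delta_{k-1},(\omega_l)_{l\ne k}\big)\\
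&=L\big(\Delta_n,(\omega_l)_{l\ne n}\big)-\sum_{k=1}^{n-1}L\big(\Delta_k,\omega_k-\omega_{k+1},(\omega_l)_{l\ne k,k+1}\big).
\end{align*}
This is nonnegative, and integration over $\tau$ completes the proof.
\end{proof}

In Section 4 we use the following theorem of \citet{PS76}.

\begin{lemma}\label{lem:ps}
Let $E_1,\dots,E_n$ be independent standard exponential variables, and let $\Phi$ be bounded, symmetric and increasing. If $\bm m,\bm m^*\in(0,\infty)^n$ and $\bm m\succeq^m\bm m^*$, then
$E\Phi(E_1/m_1,\dots,E_n/m_n)\ge E\Phi(E_1/m_1^*,\dots,E_n/m_n^*)$.
\end{lemma}

The last lemma concerns the function through which the baseline enters our results. For $\alpha,\gamma>0$, define
\begin{equation}\label{eq:S}
S(x)=1-F^\alpha(x^{1/\gamma}),\qquad x\ge0 .
\end{equation}
By Bernstein's theorem, a survival function is completely monotone exactly when it has the form $Ee^{-xW}$ for a positive random variable $W$.

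\begin{lemma}\label{lem:base}
\begin{itemize}
\item[(i)] If $f$ is decreasing and $\gamma=\max\{\alpha,1\}$, then $S$ is convex.
\item[(ii)] Let $\alpha\le1$ and $\gamma=1$. If $F$ has a decreasing hazard rate, then $S$ is log-convex. If $1-F$ is completely monotone, then so is $S$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $\alpha\le1$, the function $F^\alpha$ is concave because $F$ is. For $\alpha>1$, we have $-S'(u^\alpha)=(F(u)/u)^{\alpha-1}f(u)$ almost everywhere, and both factors decrease.

(ii) The binomial series gives $S=\sum_{k\ge1}c_k(1-F)^k$ with $c_k\ge0$ and $\sum_kc_k=1$. Both properties are preserved by products and by mixtures.
\end{proof}

\section{Weighted and matrix majorization}

From now on $\alpha>0$ and $\gamma>0$ are fixed. The setting of \citet{DK21} corresponds to $\gamma=1$. The assumptions on the portfolios are as follows.
\begin{itemize}
\item[$(A1)$] $X_1,\dots,X_n$ are independent with $X_i\sim F^\alpha(\frac{x-\lambda_i}{\theta_i})$, and $Y_1,\dots,Y_n$ are independent with $Y_i\sim F^\alpha(\frac{x-\mu_i}{\delta_i})$.
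\item[$(A2)$] The $J_i$ are independent Bernoulli variables with means $p_i\in(0,1)$, independent of the $X_i$. The same holds for the $J_i^*$, with means $q_i\in(0,1)$, and the $Y_i$.
\item[$(A3)$] $\bm p,\bm\theta\in\mathcal D_+$ and $\lambda_1\ge\dots\ge\lambda_n$.
\end{itemize}
No arrangement is imposed on the second portfolio. The conditions on the baseline are stated through the function $S$ of \eqref{eq:S}.
\begin{itemize}
\item[$(C1)$] $S$ is convex.
\item[$(C2)$] $S$ is positive and log-convex.
\item[$(C3)$] $S$ is completely monotone.
\end{itemize}
We have $(C3)\Rightarrow(C2)\Rightarrow(C1)$. For $\gamma=1$, condition $(C1)$ says that $F^\alpha$ has a decreasing density. By Lemma \ref{lem:base}, a baseline with decreasing hazard rate satisfies $(C1)$ for every $\alpha$, with $\gamma=\max\{\alpha,1\}$.

Put $x_i(t)=((t-\lambda_i)_+/\theta_i)^\gamma$ and $y_i(t)=((t-\mu_i)_+/\delta_i)^\gamma$. For $t\ge0$ we have $P(U_i>t)=p_iS(x_i(t))$ and $P(V_i>t)=q_iS(y_i(t))$. The distribution functions of $U_{n:n}$ and $V_{n:n}$ are therefore
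\begin{equation}\label{eq:df}
F_{n:n}(t)=\prod_{i=1}^n\big[1-p_iS(x_i(t))\big],\qquad G_{n:n}(t)=\prod_{i=1}^n\big[1-q_iS(y_i(t))\big].
\end{equation}

Our main result gives the exact condition on the scales when the location is common.

\begin{theorem}\label{th:main}
Let $(A1)$--$(A3)$ hold, with $\bm\lambda=\bm\mu=\lambda\bm1_n$ and $\bm p\succeq_w\bm q$. The following are equivalent:
\begin{itemize}
\item[(i)] $(\bm p,\bm\theta^{-\gamma};n)\wm(\bm q,\bm\delta^{-\gamma};n)$;
\item[(ii)] $U_{n:n}\ge_{st}V_{n:n}$ for every baseline satisfying $(C1)$;
\item[(iii)] $\bm U\ge_{sub}\bm V$ for every baseline satisfying $(C1)$.
\end{itemize}
If, in addition, $\gamma=1$, $\alpha\le1$ and $\sum_ip_i=\sum_iq_i$, they are also equivalent to
\begin{itemize}
\item[(iv)] $U_{n:n}\ge_{st}V_{n:n}$ for every baseline with decreasing hazard rate.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(iii). Fix $t\ge0$ and put $s=(t-\lambda)_+^\gamma$. The function $h(x)=S(sx)$ is nonnegative, decreasing and convex, and
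\[
P(U_i>t)=p_ih(\theta_i^{-\gamma}),\qquad P(V_i>t)=q_ih(\delta_i^{-\gamma}).
\]
So Lemma \ref{lem:key} gives \eqref{eq:partial}. By $(A3)$ we have $U_1\ge_{st}\dots\ge_{st}U_n$, and Lemma \ref{lem:sub} applies. The implication (iii)$\Rightarrow$(ii) was noted in Section 2.

(ii)$\Rightarrow$(i). We prove the following statement, which needs only $(A1)$ and $(A2)$. If $t$ exceeds all the $\lambda_i$ and $\mu_i$, then
\begin{equation}\label{eq:nec}
\begin{gathered}
F_{n:n}(t)\le G_{n:n}(t)\text{ for every baseline satisfying }(C1)\\
\Longrightarrow\quad(\bm p,\bm x(t);n)\wm(\bm q,\bm y(t);n).
\end{gathered}
\end{equation}
Let $a>0$ be the smallest of the numbers $x_i(t)$ and $y_i(t)$. For $c>0$ and $0<\varepsilon<1/c$, let
\[
S(x)=\max\{1-x/a,\ \varepsilon(c-x)_+\}.
\]
This function is convex, decreasing and piecewise linear, equals $1$ at $0$, and vanishes for large $x$. It comes from the baseline $F(u)=(1-S(u^\gamma))^{1/\alpha}$. Since $S(x)=\varepsilon(c-x)_+$ for $x\ge a$, equation \eqref{eq:df} gives
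\[
G_{n:n}(t)-F_{n:n}(t)=\varepsilon\Big[\sum_ip_i(c-x_i(t))_+-\sum_iq_i(c-y_i(t))_+\Big]+O(\varepsilon^2).
\]
Letting $\varepsilon\to0$ proves \eqref{eq:nec}. The choice $t=\lambda+1$ gives (i).

Now make the additional assumptions. Lemma \ref{lem:base} shows that (ii) implies (iv). Assume (iv), take $t=\lambda+1$, and define $a$ as above. For $c,N,\eta>0$, let
\[
1-F(x)=e^{-N\min\{x/a,1\}}g_\eta(x),\qquad g_\eta(x)=e^{-\eta\min\{x,c\}-\eta^2x}.
\]
This baseline has a concave cumulative hazard, and hence a decreasing hazard rate. For $x\ge a$ we have $e^NS(x)\to\alpha g_\eta(x)$ as $N\to\infty$. Thus (iv) and \eqref{eq:df} give $\sum_ip_ig_\eta(1/\theta_i)\ge\sum_iq_ig_\eta(1/\delta_i)$. Subtract $\sum_ip_i=\sum_iq_i$, divide by $\eta$ and let $\eta\to0$. The result is
\[
\sum_ip_i\min\{1/\theta_i,c\}\le\sum_iq_i\min\{1/\delta_i,c\}.
\]
As $\min\{x,c\}=c-(c-x)_+$, this is (i).
\end{proof}

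The next corollary shows that the earlier sufficient conditions imply those of Theorem \ref{th:main}. Example \ref{ex:weib} will show that the converse is false.

\begin{corollary}\label{cor:old}
Let $(A1)$, $(A2)$ and $(C1)$ hold, with $\bm\lambda=\bm\mu=\lambda\bm1_n$. Let $\psi:(0,1)\to(0,\infty)$ be strictly decreasing and convex, and let $(\psi(\bm p),\bm\theta^{-\gamma};n)\in M_n$. If $\psi(\bm p)\succeq^w\psi(\bm q)$ and $\bm\theta^{-\gamma}\succeq^w\bm\delta^{-\gamma}$, then $\bm U\ge_{sub}\bm V$. In particular, this holds if $(\psi(\bm p),\bm\theta^{-\gamma};n)\gg(\psi(\bm q),\bm\delta^{-\gamma};n)$.
\end{corollary}

\begin{proof}
After relabelling the first portfolio, $(A3)$ holds. The function $\psi^{-1}$ is decreasing and convex, so $\bm p\succeq_w\bm q$ by \eqref{eq:moa}. Fix $c$, and put $a_i=(c-\theta_i^{-\gamma})_+$ and $b_i=(c-\delta_i^{-\gamma})_+$. Then $\bm a\succeq_w\bm b$, again by \eqref{eq:moa}. The rearrangement inequality and two summations by parts give
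\begin{equation}\label{eq:abel}
\sum_iq_ib_i\le\sum_iq_{i:n}b_{i:n}\le\sum_ip_{i:n}b_{i:n}\le\sum_ip_{i:n}a_{i:n}=\sum_ip_ia_i .
\end{equation}
This is condition (i) of Theorem \ref{th:main}.
\end{proof}

\begin{remark}
For $\gamma=1$, Corollary \ref{cor:old} contains part (ii) of Theorems 3.1--3.3 of \citet{DK21}. It puts no condition on the intermediate matrices of a chain of $T$-transforms. Moreover, the sufficiency proof is not tied to the scale model. Let the claims have survival functions $\bar F(t;m_i)$ and $\bar F(t;m_i^*)$, decreasing and convex in the parameter. Suppose that $\bm p\in\mathcal D_+$, $\bm m\in\mathcal E_+$, $\bm p\succeq_w\bm q$ and $(\bm p,\bm m;n)\wm(\bm q,\bm m^*;n)$. Then Lemmas \ref{lem:key} and \ref{lem:sub}, with $h=\bar F(t;\cdot)$, give $\bm U\ge_{sub}\bm V$. By the proof of Corollary \ref{cor:old}, this contains the theorem of \citet{BZZ18} described in Section 1.
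\end{remark}

Neither $\bm p\succeq_w\bm q$ nor $(A3)$ can be dropped from Theorem \ref{th:main}.

\begin{counterexample}
Let $\alpha=\gamma=1$ and $\lambda=0$, and let $F$ be uniform on $(0,1)$. In both cases below, \eqref{eq:intro} holds with equality for every $c$, but the largest claims are not ordered as in (ii).
\begin{itemize}
\item[(a)] Let $\bm\theta=\bm\delta=\bm1_2$, $\bm p=(0.5,0.5)$ and $\bm q=(0.9,0.1)$. Then $(A3)$ holds, and $F_{2:2}(1/2)-G_{2:2}(1/2)=0.04$.
\item[(b)] Let $\bm p=\bm q=(0.4,0.2,0.2)$, $1/\bm\theta=(2,1,1)$ and $1/\bm\delta=(1,2,2)$. Then $F_{3:3}(1/2)=0.81$ and $G_{3:3}(1/2)=0.8$.
\end{itemize}
\end{counterexample}

The assumption $\bm p\succeq_w\bm q$ becomes necessary once subportfolios are compared as well.

\begin{corollary}
Let $(A1)$--$(A3)$ hold, with $\bm\lambda=\bm\mu=\lambda\bm1_n$. Then $\max_{i\le|K|}U_i\ge_{st}\max_{j\in K}V_j$ for every nonempty $K\subseteq\{1,\dots,n\}$ and every baseline satisfying $(C1)$ if and only if $\bm p\succeq_w\bm q$ and $(\bm p,\bm\theta^{-\gamma};n)\wm(\bm q,\bm\delta^{-\gamma};n)$.
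\end{corollary}

\begin{proof}
The two conditions give \eqref{eq:partial}. This is inherited by $(U_i)_{i\le|K|}$ and $(V_j)_{j\in K}$, so Lemma \ref{lem:sub} applies to them. Conversely, apply \eqref{eq:nec} to these subportfolios. Lemma \ref{lem:wm}(ii) then gives $\sum_{j\in K}q_j\le\sum_{i\le|K|}p_i$ for all $K$, and $K=\{1,\dots,n\}$ gives the second condition.
\end{proof}

\begin{remark}\label{rem:rare}
For arbitrary portfolios satisfying $(A1)$ and $(A2)$, with a common location, condition (i) of Theorem \ref{th:main} is still necessary for (ii), by \eqref{eq:nec}. It becomes sufficient if each weight $q_i$ in it is replaced by $-\ln(1-q_i)=q_i+O(q_i^2)$. To see this, insert the bounds $1-ps\le e^{-ps}$ and $1-qs\ge(1-q)^s$, valid for $0\le s\le1$, in \eqref{eq:df}, and use Lemma \ref{lem:wm}(iii).
\end{remark}

We turn to unequal locations. Theorem 3.1(i) of \citet{DK21} assumes a common scale, a decreasing hazard rate, $\alpha\le1$, an increasing convex $\psi$ and $(\psi(\bm p),\bm\lambda;2)\in M_2$. It states that $(\psi(\bm p),\bm\lambda;2)\gg(\psi(\bm q),\bm\mu;2)$ implies $U_{2:2}\ge_{st}V_{2:2}$. This fails for two separate reasons.

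\begin{counterexample}\label{ce:loc}
Let $F$ be standard exponential, and let $\alpha=1$ and $\bm\theta=\bm\delta=\bm1_2$. In both cases below, the second matrix is the first multiplied by $T_{1/2}$.
\begin{itemize}
\item[(a)] Let $\psi(p)=p^2$, $\bm p=(0.7,0.1)$, $\bm q=(0.5,0.5)$ and $\bm\lambda=\bm\mu=\bm1_2$. For $t>1$ and $s=e^{1-t}$, we get $F_{2:2}(t)-G_{2:2}(t)=0.2s-0.18s^2>0$.
\item[(b)] Let $\psi(p)=p$, $\bm p=\bm q=p\bm1_2$, $\bm\lambda=(3,1)$ and $\bm\mu=(2,2)$. Then $F_{2:2}(2)=(1-p)(1-p/e)>(1-p)^2=G_{2:2}(2)$.
\end{itemize}
In (a) the failure comes from the strict convexity of $\psi$. In (b) it occurs at a level below the largest location.
\end{counterexample}

In the following theorem the probabilities, scales and locations all vary together.

\begin{theorem}\label{th:loc}
Let $(A1)$--$(A3)$ hold, with $\bm p\succeq_w\bm q$.
\begin{itemize}
\item[(i)] We have $\bm U\ge_{sub}\bm V$ for every baseline satisfying $(C1)$ if and only if $(\bm p,\bm x(t);n)\wm(\bm q,\bm y(t);n)$ for all $t\ge0$.
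\item[(ii)] Let $t$ exceed all the $\lambda_i$ and $\mu_i$. Then $F_{n:n}(t)\le G_{n:n}(t)$ for every baseline satisfying $(C1)$ if and only if $(\bm p,\bm x(t);n)\wm(\bm q,\bm y(t);n)$.
\item[(iii)] If $\gamma=1$ and $\bm\theta=\bm\delta=\theta\bm1_n$, the condition in (ii) does not depend on $t$, and reads
\begin{equation}\label{eq:loc}
\sum_{i=1}^np_i(\lambda_i-c)_+\ge\sum_{i=1}^nq_i(\mu_i-c)_+\qquad\text{for all }c\in\mathbb R .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
By $(A3)$, $x_1(t)\le\dots\le x_n(t)$. Lemma \ref{lem:key}, with $h=S$, therefore gives \eqref{eq:partial} at every level $t$ at which the relation $\wm$ holds. Sufficiency in (i) follows from Lemma \ref{lem:sub}. Sufficiency in (ii) follows from the same lemma, applied to the indicators of the events $\{U_i>t\}$ and $\{V_i>t\}$.

Necessity in (ii) is \eqref{eq:nec}. For necessity in (i), take $\Phi(\bm z)=\#\{i:z_i>t\}$ and the baseline with $S(x)=(1-x/c)_+$, where $c>0$.

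For (iii), note that $\theta(c'-x_i(t))_+=(\lambda_i-c)_+$ with $c=t-\theta c'$, and similarly for $y_i(t)$. The values $c'\ge0$ correspond to $c\le t$, and both sides of \eqref{eq:loc} vanish for $c>t$.
\end{proof}

\begin{remark}
Let $\psi$ be strictly increasing and \emph{concave}, and let $(\psi(\bm p),\bm\lambda;n)\in M_n$, $\psi(\bm p)\succeq_w\psi(\bm q)$ and $\bm\lambda\succeq_w\bm\mu$. Then \eqref{eq:moa} and the argument of \eqref{eq:abel} give $\bm p\succeq_w\bm q$ and \eqref{eq:loc}. Hence part (i) of Theorems 3.1--3.3 of \citet{DK21} becomes true if $\psi$ is taken concave and the survival functions are compared only for $t>\max_i\lambda_i$.
\end{remark}

The arrangement $(A3)$ is not needed if matrix majorization is applied to rows that are weighted by the claim probabilities.

\begin{theorem}\label{th:matrix}
Let $(A1)$ and $(A2)$ hold, and let $\gamma=1$.
\begin{itemize}
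\item[(i)] Suppose that $(C1)$ holds and that
\[
(\bm q,\ \bm q/\bm\delta,\ \bm q\bm\mu/\bm\delta;n)=(\bm p,\ \bm p/\bm\theta,\ \bm p\bm\lambda/\bm\theta;n)A
\]
for a doubly stochastic matrix $A$. Then $F_{n:n}(t)\le G_{n:n}(t)$ for $t\ge\max_i\lambda_i$. If also $\bm\lambda=\lambda\bm1_n$, then $U_{n:n}\ge_{st}V_{n:n}$.
\item[(ii)] If $(C1)$ fails, the last conclusion fails for some portfolios with $n=2$, $\bm p=\bm q=p\bm1_2$ and $A=T_{1/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Write $A=[a_{ij}]$ and let $t\ge\max_i\lambda_i$. The hypothesis gives $q_j=\sum_ia_{ij}p_i$ and $q_j(t-\mu_j)/\delta_j=\sum_ia_{ij}p_ix_i(t)$. Thus $y_j(t)$ is the average of the $x_i(t)$ with weights $a_{ij}p_i/q_j$. By Jensen's inequality and the inequality of the arithmetic and geometric means,
\[
1-q_jS(y_j(t))\ge\sum_ia_{ij}\big[1-p_iS(x_i(t))\big]\ge\prod_i\big[1-p_iS(x_i(t))\big]^{a_{ij}}.
\]
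Multiplying over $j$ gives $G_{n:n}(t)\ge F_{n:n}(t)$. If $\bm\lambda=\lambda\bm1_n$, then $\bm\mu=\lambda\bm1_n$, and both functions are constant on $[0,\lambda]$.

(ii) As $S$ is continuous and not convex, there are $a,b>0$ with $d=2S(\frac{a+b}2)-S(a)-S(b)>0$. Take $1/\bm\theta=(a,b)$ and $1/\bm\delta=\frac{a+b}2\bm1_2$. Then $F_{2:2}(\lambda+1)-G_{2:2}(\lambda+1)=pd+O(p^2)$, which is positive for small $p$.
\end{proof}

The portfolios in (ii) satisfy the conditions on the parameters in Theorem 3.1(ii) of \citet{DK21}. Together with Corollary \ref{cor:old}, this shows that their implication is valid for a pair $(F,\alpha)$ exactly when $F^\alpha$ has a decreasing density.

\begin{remark}
Let the location be common and let $F^\alpha$ have a decreasing density. Put $\bar p=\frac1n\sum_ip_i$ and $\bar m=\sum_i(p_i/\theta_i)/\sum_ip_i$. Taking all $a_{ij}=1/n$ gives
\[
P(U_{n:n}>t)\ge1-\Big\{1-\bar p\big[1-F^\alpha(\bar m(t-\lambda))\big]\Big\}^n,\qquad t\ge\lambda .
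\]
By \eqref{eq:nec}, with $c$ large, no smaller constant can replace $\bar m$ for all such baselines. The bound in Remark 3.1 of \citet{DK21} has the same form, with $\psi^{-1}(\frac1n\sum_i\psi(p_i))$ in place of $\bar p$ and $\frac1n\sum_i1/\theta_i$ in place of $\bar m$. Under their assumptions the first is at most $\bar p$, by Jensen's inequality, and the second is at least $\bar m$, by Chebyshev's sum inequality. The present bound is therefore at least as large.
\end{remark}

\section{Vector majorization}

Weak supermajorization of the reciprocal scales is more than the largest claim requires. We now show that, under a stronger condition on the probabilities, it is exactly what is required to compare all the ordered claims $U_{1:n}\le\dots\le U_{n:n}$. When every claim occurs, marginal comparisons of this kind go back to \citet{PP71} and joint comparisons to \citet{PS76}. \citet{Hu95} extended the latter to scale models whose hazard rate $r$ is decreasing with $xr(x)$ increasing. No condition on $xr(x)$ is imposed below.

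\begin{theorem}\label{th:joint}
Let $(A1)$--$(A3)$ hold, with $\bm\lambda=\bm\mu=\lambda\bm1_n$ and $-\ln\bm p\succeq^w-\ln\bm q$. The following are equivalent:
\begin{itemize}
\item[(i)] $\bm\theta^{-\gamma}\succeq^w\bm\delta^{-\gamma}$;
\item[(ii)] $U_{k:n}\ge_{st}V_{k:n}$ for $k=1,\dots,n$ and every baseline satisfying $(C2)$;
\item[(iii)] $(U_{1:n},\dots,U_{n:n})\ge_{st}(V_{1:n},\dots,V_{n:n})$ for every baseline satisfying $(C3)$.
\end{itemize}
\end{theorem}

\begin{proof}
We first treat exponential claims. For $\bm w,\bm m\in(0,\infty)^n$, let $Z_i=I_iE_i/m_i$, where $I_i$ is Bernoulli with mean $\pi_i=e^{-w_i}$, $E_i$ is standard exponential, and all these variables are independent. For a bounded symmetric increasing $\Phi$, put $\Psi(\bm w,\bm m)=E\Phi(\bm Z)$. This function is smooth, by differentiation of the exponential densities under the integral, and it decreases in each variable. We claim that
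\begin{equation}\label{eq:claim}
\bm w,\bm m\in\mathcal E_+,\ \ \bm w\succeq^w\bm w^*,\ \ \bm m\succeq^w\bm m^*\quad\Longrightarrow\quad\Psi(\bm w,\bm m)\ge\Psi(\bm w^*,\bm m^*).
\end{equation}

Fix $i<j$. Integrating out the other coordinates turns $\Phi$ into a bounded symmetric increasing function $\phi$ of two variables. Put
\[
h(m)=E\phi(E_1/m,0)-\phi(0,0),\qquad b(m,m')=E\phi(E_1/m,E_2/m')-\phi(0,0).
\]
Then
\[
\Psi=\phi(0,0)+\pi_i(1-\pi_j)h(m_i)+\pi_j(1-\pi_i)h(m_j)+\pi_i\pi_jb(m_i,m_j).
\]
Since $\phi(\cdot,0)$ is increasing, $h$ is an integral of functions $e^{-ms}$, $s\ge0$, against a positive measure. Hence $h$ is nonnegative, decreasing and convex.

Exchanging $w_i$ and $w_j$ changes $\Psi$ by $(\pi_j-\pi_i)(h(m_i)-h(m_j))$. This is nonnegative if $m_i\le m_j$ and $w_i\ge w_j$. By relabelling and then making such exchanges, we may assume in \eqref{eq:claim} that $\bm w^*,\bm m^*\in\mathcal E_+$.

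At any point of $\mathcal E_+\times\mathcal E_+$ we have $\pi_i\ge\pi_j$ and $h'(m_i)\le h'(m_j)\le0$. By Lemma \ref{lem:ps}, $b$ is Schur-convex, so $\partial_1b\le\partial_2b$ at $(m_i,m_j)$. Therefore
\begin{align*}
\frac{\partial\Psi}{\partial w_i}-\frac{\partial\Psi}{\partial w_j}&=\pi_jh(m_j)-\pi_ih(m_i)\le0,\\
\frac{\partial\Psi}{\partial m_i}-\frac{\partial\Psi}{\partial m_j}&=\pi_i(1-\pi_j)h'(m_i)-\pi_j(1-\pi_i)h'(m_j)+\pi_i\pi_j(\partial_1b-\partial_2b)\le0 .
\end{align*}
The segment from $(\bm w^*,\bm m^*)$ to $(\bm w,\bm m)$ lies in $\mathcal E_+\times\mathcal E_+$. Along it, with $d_k=\partial\Psi/\partial w_k$ and $d_{n+1}=0$,
\[
\sum_{k=1}^nd_k(w_k-w_k^*)=\sum_{k=1}^n(d_k-d_{k+1})\sum_{l\le k}(w_l-w_l^*)\ge0,
\]
because both factors of each term are nonpositive. The same holds for the derivatives in $\bm m$. This proves \eqref{eq:claim}.

For the rest of the proof, let $\bm w=-\ln\bm p$, $\bm w^*=-\ln\bm q$, $\bm m=\bm\theta^{-\gamma}$ and $\bm m^*=\bm\delta^{-\gamma}$. By $(A3)$, $\bm w,\bm m\in\mathcal E_+$.

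(i)$\Rightarrow$(iii). Write $S(x)=Ee^{-xW}$, and let $W_1,\dots,W_n$ be independent copies of $W$, independent of $\bm Z$. Define $\chi(0,v)=0$ and $\chi(z,v)=\lambda+(z/v)^{1/\gamma}$ for $z>0$. Then $\bm U$ has the law of $(\chi(Z_i,W_i))_{i\le n}$, and $\bm V$ has the same representation with the parameters $\bm w^*,\bm m^*$. A bounded increasing function of the ordered claims is a bounded symmetric increasing function $\Phi$ of the claims. The function
\[
\tilde\Phi(\bm z)=E\Phi\big(\chi(z_1,W_1),\dots,\chi(z_n,W_n)\big)
\]
is bounded and increasing, and it is symmetric because the $W_i$ are exchangeable. Applying \eqref{eq:claim} to $\tilde\Phi$ gives $E\Phi(\bm U)\ge E\Phi(\bm V)$.

(i)$\Rightarrow$(ii). Fix $t\ge0$, and put $s=(t-\lambda)_+^\gamma$ and $R(m)=-\ln S(sm)$. The function $R$ is increasing and concave, so \eqref{eq:moa}, applied to $-R$, gives $R(\bm m)\succeq^wR(\bm m^*)$. Both $\bm w$ and $R(\bm m)$ have increasing coordinates. Hence
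\[
\tilde{\bm w}=\bm w+R(\bm m)\ \succeq^w\ \bm w^*+R(\bm m^*)=\tilde{\bm w}^* .
\]
Now $P(U_i>t)=e^{-\tilde w_i}$ and $P(V_i>t)=e^{-\tilde w_i^*}$. Apply \eqref{eq:claim} to $\tilde{\bm w}$ and $\tilde{\bm w}^*$, with all rates equal to $1$ and with $\Phi$ the indicator that at least $n-k+1$ coordinates are positive. This gives $P(U_{k:n}>t)\ge P(V_{k:n}>t)$.

Finally, assume (ii) or (iii), and take the baseline with $S(x)=e^{-x}$. Then $U_{n-k+1:n}\ge_{st}V_{n-k+1:n}$ for every $k$. The event $\{U_{n-k+1:n}>t\}$ is the union, over all sets of $k$ policies, of the events that these $k$ claims exceed $t$. Its probability therefore lies between two positive constant multiples of $\exp(-s\sum_{i\le k}m_{i:n})$, where $s=(t-\lambda)_+^\gamma$. The same holds for $\bm V$, with $\bm m^*$. Letting $t\to\infty$ gives $\sum_{i\le k}m_{i:n}\le\sum_{i\le k}m^*_{i:n}$, which is (i).
\end{proof}

Thus, for $\psi(p)=-\ln p$, the hypotheses of Theorem 3.3(ii) of \citet{DK21} already order every $k$th largest claim. They do not suffice for the joint comparison.

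\begin{counterexample}
Let $n=2$, $\alpha=\gamma=1$, $\lambda=0$, $\bm p=\bm q=p\bm1_2$, $1/\bm\theta=(1,3)$ and $1/\bm\delta=(2,2)$. For $0<\varepsilon<1$, let
\[
1-F(x)=\max\{2^{-x},\,2^{-3-\varepsilon(x-3)}\}.
\]
This baseline has a decreasing hazard rate. For two independent risks with distribution functions $H_1$ and $H_2$, the probability that the smaller is at most $1$ and the larger is at most $3$ equals
\[
H_1(3)H_2(3)-[H_1(3)-H_1(1)][H_2(3)-H_2(1)].
\]
As $\varepsilon\to0$, this tends to $(1-p/8)^2$ for $\bm U$ and to $(1-p/8)^2-p^2/64$ for $\bm V$. The event has a decreasing indicator, so the joint ordering fails for small $\varepsilon$. Hence $(C3)$ cannot be replaced by $(C2)$ in Theorem \ref{th:joint}(iii).
\end{counterexample}

\section{Applications}

In this section $(A1)$--$(A3)$ hold and the location is common.

\subsection{Weibull distribution}

Let $F(x)=1-e^{-x^a}$ with $a>0$, and take $\gamma=a\alpha$. Then
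\[
-S'(u^\alpha)=\Big(\frac{1-e^{-u}}u\Big)^{\alpha-1}e^{-u}=\Big(\frac u{e^u-1}\Big)^{1-\alpha}e^{-\alpha u}.
\]
The first expression is decreasing in $u$ when $\alpha\ge1$, and the second when $\alpha\le1$. So $(C1)$ holds for all $a$ and $\alpha$, including the cases in which the claims have an increasing or a nonmonotone hazard rate. Theorem \ref{th:main} gives the following.

\begin{corollary}\label{cor:weib}
For all $a,\alpha>0$, if $\bm p\succeq_w\bm q$ and $(\bm p,\bm\theta^{-a\alpha};n)\wm(\bm q,\bm\delta^{-a\alpha};n)$, then $\bm U\ge_{sub}\bm V$. In particular, $U_{n:n}\ge_{st}V_{n:n}$.
\end{corollary}

\begin{example}\label{ex:weib}
Let $a=1/2$ and $\alpha=2$, so that $\gamma=1$. Take
\begin{align*}
\bm p&=(0.6,0.3,0.1),&1/\bm\theta&=(1,4,12),\\
\bm q&=(0.5,0.3,0.2),&1/\bm\delta&=(2,4,4).
\end{align*}
Then $\bm p\succeq^m\bm q$. At $c=1,4,12$, the left side of \eqref{eq:intro} equals $0,\,1.8,\,9$ and the right side equals $0,\,1,\,9$. By Lemma \ref{lem:wm} and Corollary \ref{cor:weib}, $U_{3:3}\ge_{st}V_{3:3}$. By Theorem \ref{th:main}, the same holds whenever $F^\alpha$ has a decreasing density.

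The coordinates of $1/\bm\theta$ sum to $17$, and those of $1/\bm\delta$ to $10$. So neither chain majorization nor row weak majorization applies, whatever $\psi$ is chosen. If any $\delta_j$ is increased, the inequality at $c=12$ fails. The ordering then fails for $\alpha=1$ and some baseline with decreasing hazard rate, by Theorem \ref{th:main}(iv).
\end{example}

\subsection{Lomax distribution}

Let $1-F(x)=(1+x)^{-b}$ with $b>0$. This is the Laplace transform of a gamma distribution. By Lemma \ref{lem:base}, $(C3)$ holds for $\alpha\le1$ and $\gamma=1$, and Theorem \ref{th:joint} applies.

\begin{corollary}\label{cor:lomax}
Let $\alpha\le1$. If $-\ln\bm p\succeq^w-\ln\bm q$ and $1/\bm\theta\succeq^w1/\bm\delta$, then $(U_{1:n},\dots,U_{n:n})\ge_{st}(V_{1:n},\dots,V_{n:n})$.
\end{corollary}

\begin{example}
Let $\alpha\le1$, $\bm p=(0.8,0.4,0.2)$, $\bm q=0.4\,\bm1_3$, $1/\bm\theta=(1,2,6)$ and $1/\bm\delta=3\,\bm1_3$. The partial products of $\bm p$ are $0.8$, $0.32$ and $0.064$, and those of $\bm q$ are $0.4$, $0.16$ and $0.064$. Also $1/\bm\theta\succeq^m1/\bm\delta$, so Corollary \ref{cor:lomax} applies. The largest claim, the sum of the two largest claims and the aggregate claim are all stochastically larger in the first portfolio.
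\end{example}

\section{Concluding remarks}

For a common location, a similarly ordered first portfolio and $\bm p\succeq_w\bm q$, the comparison of the largest claims over all decreasing densities is decided by a majorization of the reciprocal scales weighted by the claim probabilities. Unweighted weak supermajorization answers a different question: when $-\ln\bm p\succeq^w-\ln\bm q$, it decides the comparison of all the ordered claims.

These equivalences concern classes of baselines, and a particular baseline may allow weaker conditions. For the class of decreasing hazard rates, we have proved the necessity of \eqref{eq:intro} only when the two portfolios have the same expected number of claims. For arbitrary portfolios with a common location, Remark \ref{rem:rare} leaves a gap of second order in the claim probabilities between the necessary condition and the sufficient one. Unequal shapes, dependent risks and the reversed hazard rate order have not been treated.

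\end{document}
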